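# A Three-Halves Law for Crossing the Phase Transition of Approximate Message Passing

Claude

*Autonomous unpublished manuscript*

***Abstract*—We ask how much help approximate message passing (AMP) needs to reconstruct a non-uniformly sparse signal of length $N$ when it is $\Delta N$ measurements short of its phase transition. We assume an i.i.d. Gaussian matrix, known priors that are bounded or finite Gaussian mixtures, and a transition caused by a single quadratic tangency of state evolution. The gap $\Delta$ is small and fixed as $N\to\infty$. We show that $O(\Delta^{3/2}N)$ one-bit measurements, chosen in one round of feedback, replace the $\Delta N$ missing real-valued ones, with polynomial-time decoding. Trying all values of these bits gives an unaided algorithm that works beyond the transition in time $\exp(O(\Delta^{3/2}N))$. The number of bits is order-optimal, whatever they encode, for all decoders that access the matrix through $o(N/\log N)$ matrix-vector products, provided the noise level is at least an inverse polynomial in $N$. For the same decoders, side information about the signal alone, such as a partition into subsets of unequal activity, requires $\Omega(\Delta N)$ bits.**

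## I. Introduction

Consider the estimation of $x\in\mathbb R^N$ from

$$y=Ax+w, \tag{1}$$

where $A\in\mathbb R^{n\times N}$ has i.i.d. $\mathcal N(0,1/n)$ entries, $w\sim\mathcal N(0,\sigma^2I)$ with $\sigma\ge0$, and $n/N\to\delta$. Following Som, Potter, and Schniter [1], we let the coefficients fall into $S$ subsets with different statistics. Each index independently receives label $s$ with probability $\xi_s$, and its coefficient is then drawn from $\nu_s$. Labels and priors are known. Each $\nu_s$ is either compactly supported or a finite mixture of Gaussians and point masses. The activity rates are $\epsilon_s\triangleq1-\nu_s(\{0\})$ and $\epsilon\triangleq\sum_s\xi_s\epsilon_s$. The case $S=1$ is included.

With posterior-mean denoising, the mean-squared error (MSE) of AMP [3] can jump at a critical ratio $\delta_c$. For sparse priors and low noise, $\delta_c$ typically exceeds the information-theoretic threshold [4], [5]. No polynomial-time method is known between the two thresholds, apart from lattice methods for discrete signals with vanishing noise [6].

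The analysis in [1] computes how far a given partition moves the transition of soft-thresholding AMP. It was motivated by turbo schemes [2], in which a second module supplies information to AMP. We reverse the question: *to operate at $\delta=\delta_c-\Delta$, how many bits must that module supply, if we may design them freely?* The answer matters even without such a module, because $\ell$ bits can be guessed in $2^\ell$ trials.

For a simple transition (Section II-C) and small fixed $\Delta$, we prove the following.

1. $O(\Delta^{3/2}N)$ bits suffice. They are signs of affine functions of $x$ that the decoder selects in polynomial time (Theorem 1). Each bit thus replaces on the order of $\Delta^{-1/2}$ real measurements.
2. With no side information, time $\exp(O(\Delta^{3/2}N))$ suffices (Theorem 2). Noiseless recovery is exact when $\delta_c>\epsilon$ (Corollary 1).
3. A decoder using $o(N/\log N)$ matrix-vector products, under at least inverse-polynomial noise, needs $\Omega(\Delta^{3/2}N)$ bits. If the bits describe only the signal, it needs $\Omega(\Delta N)$ (Theorem 3).

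Related work on side information includes weighted $\ell_1$ minimization [7], [8] and AMP with a noisy copy of the signal [9]. There the side information is independent of $A$, and guessing it leads to a running-time exponent of order $\Delta$. Exhaustive search and information-set decoding [10] have exponents that remain positive as $\Delta\to0$. We know of no earlier exponent that is $o(\Delta)$.

Several ingredients have precedents. Guessing in order to restart a stalled iteration underlies the Maxwell decoder [11], and tradeoffs between running time and signal strength are known for sparse PCA [12]. Our decision to guess along slowly decaying modes was suggested by subspace enumeration [13]. Back-projection of sign measurements is from [14]. Without side information, AMP is optimal among first-order methods with a bounded number of iterations [15], [16]. Our converse builds on the orthogonalization of [16] and on likelihood-ratio bounds for matrix-vector queries [17].

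## II. Background

### A. State Evolution for General Iterations

A *program* starts from the labels, $x$, $w$, and an independent $Z\sim\mathcal N(0,I_N)$, and performs a fixed finite number of operations. Each operation multiplies an earlier vector by $A$ or its transpose $A^*$, or applies a polynomially bounded function coordinatewise to earlier vectors.

We use the master theorem of Yang [19] for rectangular matrices, which extends the state evolution (SE) theorem of [18]. It assigns a scalar random variable to each vector, so that coordinate averages of polynomially bounded functions converge almost surely to the corresponding expectations. We denote a vector and its variable by the same letter. For vectors of either length, $\langle\cdot,\cdot\rangle$ is the limit of the Euclidean inner product divided by $N$, and $\|\cdot\|$ is its norm. The variables obey

$$Au=Lu+\frac1\delta\sum_k\mathbb E\Big\{\frac{\partial u}{\partial(Rq_k)}\Big\}q_k,\qquad A^*q=Rq+\sum_k\mathbb E\Big\{\frac{\partial q}{\partial(Lu_k)}\Big\}u_k. \tag{2}$$

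Here $\{Lu\}$ and $\{Rq\}$ are zero-mean jointly Gaussian families, independent of the starting variables, with

$$\langle Lu,Lu'\rangle=\langle u,u'\rangle,\qquad \langle Rq,Rq'\rangle=\delta^{-1}\langle q,q'\rangle. \tag{3}$$

The sums in (2) run over the Gaussians in terms of which $u$ or $q$ is written.

By (3), $L$ and $R$ are linear. We have $y=Lx+w$ and $\|w\|^2=\delta\sigma^2$. Every length-$n$ vector in our programs has the form $q=Lu+\alpha w$, and then $A^*q=Rq+u$. All scalar coefficients in our algorithms, including those of projections, are the constants given by this calculus.

### B. AMP with Memory

For $Y=x+\mathcal N(0,v)$, let $\eta(Y;v)\triangleq\mathbb E\{x\mid s,Y\}$, and let $M(v)$ be its MSE averaged over labels. The function $M$ is smooth on $(0,\infty)$, and [20]

$$v\eta'=\operatorname{Var}(x\mid s,Y),\qquad M(v)=v\,\mathbb E\{\eta'\},\qquad M'(v)=\mathbb E\{\eta'^2\}. \tag{4}$$

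For our priors the posterior variance is bounded in $Y$, locally uniformly in $v$. For a mixture, this holds because two components either have equal variances, so that their posterior means differ by a constant, or have posterior weights whose product decays like $e^{-cY^2}$.

Call $u$ *usable* if the decoder can compute both $u$ and $Lu$. Let $\{0\}=\mathcal U_0\subset\mathcal U_1\subset\cdots$ be finite-dimensional spaces of usable vectors, and let $\tilde x^t$ be the projection of $x$ onto $\mathcal U_t$. Define

$$z^t=y-L\tilde x^t,\qquad Y^t=\tilde x^t+A^*z^t=x+Rz^t,\qquad \hat x^t=\eta(Y^t;v_t), \tag{5}$$

where $v_t\triangleq\sigma^2+\|x-\tilde x^t\|^2/\delta$ is the variance of $Rz^t$. The estimate is usable, since $L\hat x^t=A\hat x^t-\delta^{-1}\mathbb E\{\eta'\}z^t$.

For $r\le t$, nesting gives $\langle z^r,z^t\rangle=\delta v_t$. Hence the differences $Y^r-Y^t$ are jointly independent of $(s,x,Y^t)$, and

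$$\hat x^t=\mathbb E\{x\mid s,Y^0,\dots,Y^t\},\qquad \|\hat x^t-\hat x^r\|^2=M(v_r)-M(v_t). \tag{6}$$

Ordinary AMP takes $\mathcal U_{t+1}=\operatorname{span}(\hat x^0,\dots,\hat x^t)$. Then $\tilde x^{t+1}=\hat x^t$ and

$$\delta(v_{t+1}-v_t)=D(v_t),\qquad D(v)\triangleq M(v)-\delta(v-\sigma^2). \tag{7}$$

If $\mathcal U_{t+1}$ also contains a usable vector $u$, then minimizing the error of $\hat x^t+\alpha u$ over $\alpha$ gives

$$\delta(v_{t+1}-v_t)\le D(v_t)-\frac{\langle u,x-\hat x^t\rangle^2}{\|u\|^2}. \tag{8}$$

### C. The Phase Transition

Fix $v_\circ>\sigma^2$ and the target MSE $m_\circ\triangleq M(v_\circ)$. By (7), the threshold for AMP to reach this target is

$$\delta_c\triangleq\max_{v\ge v_\circ}\frac{M(v)}{v-\sigma^2}. \tag{9}$$

We call the transition *simple* if the maximizer $v_c$ is unique, $v_c>v_\circ$, and $M''(v_c)\ne0$. Then $M'(v_c)=\delta_c$.

This is the generic form of a jump. An interior maximizer satisfies $\sigma^2=v-M/M'$, whose right side has derivative $MM''/M'^2$. Sard's theorem therefore excludes $M''=0$ for almost every $\sigma^2$. Also, $1/\delta_c$ is concave in $\sigma^2$ and has a corner whenever there are two maximizers.

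From now on the transition is simple and $\delta=\delta_c-\Delta$, with $\Delta>0$ small. The positive constants $c,C$ depend only on $(\xi_s,\nu_s)_s$, $\sigma$, and $v_\circ$, and may change between occurrences. Taylor's theorem and compactness give

$$D(v_c)=\Delta(v_c-\sigma^2)>0,\qquad D(v)\le C\Delta-c(v-v_c)^2\quad\text{on }[v_\circ,v_0]. \tag{10}$$

Define the *bottleneck* $I\triangleq\{v:|v-v_c|\le C_0\sqrt\Delta\}$, with $C_0$ so large that $D\le-\Delta$ on $[v_\circ,v_0]\setminus I$. Since $M$ is increasing and $D(v_c)>0$, ordinary AMP never passes below $v_c$. It therefore enters $I$ at a finite time $t_0$ and stays there.

## III. Crossing the Transition

Inside the bottleneck, the linearization of AMP has gain close to one. We will hide $J$ orthogonal layers of size $a$ in a random vector, at a cost of order $a^2JN$ bits. Each linearized iteration releases one layer as a push toward $x$. The pushes add coherently, so that the last term of (8) becomes of order $a^2J^2$.

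### A. The Algorithm

*Step 1.* Run ordinary AMP up to time $t_0$, and write $z,Y,\tilde x,\hat x,v$ for the quantities at that time. With $\eta'=\eta'(Y;v)$, define

$$e\triangleq x-\hat x,\qquad \lambda^2\triangleq\frac{M'(v)}\delta,\qquad \phi\triangleq-\frac{\eta'}\lambda,\qquad b\triangleq\frac{\mathbb E\{\phi\}}\delta,\qquad \beta(u)\triangleq\frac{\langle u,e\rangle}{\delta v},$$

where $\lambda>0$. Then $\phi$ is bounded, $\mathbb E\{\phi^2\}=\delta$, and $|\lambda-1|\le C\sqrt\Delta$. Multiplication by $\phi$ is coordinatewise. Let $P$ remove the component along $z$, and let $Q$ remove the component along $\hat x-\tilde x$.

*Step 2.* Fix an integer $J$ and a number $a>0$. Starting from $p_0=\phi e$ and $q'_{-1}=0$, define

$$q'_i=PAp_i-bq'_{i-1},\qquad p_{i+1}=\phi\big(QA^*q'_i-p_i+\beta(p_i)e\big),\qquad h=a\sum_{i=1}^Jp_i. \tag{11}$$

The vector $h$ is an affine function of $x$, and the decoder can compute the coefficients of this function from $(A,y)$. It draws an $\ell\times N$ standard Gaussian matrix $G$, where

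$$\ell=\big\lceil\tfrac\pi2\|h\|^2N\big\rceil, \tag{12}$$

and requests the bits $W=\operatorname{sign}(Gh)$.

*Step 3.* Starting from $g_0=G^*W/\sqrt\ell$ and $q_{-1}=0$, compute

$$u_j=\phi g_j,\qquad q_j=PAu_j-bq_{j-1},\qquad g_{j+1}=QA^*q_j-u_j,\qquad 0\le j\le J. \tag{13}$$

*Step 4.* Resume (5) with $\mathcal U_{t+1}=\operatorname{span}(\hat x^0,\dots,\hat x^t,u_J)$ for $t\ge t_0$.

### B. State Evolution

The effect of one layer is governed by

$$\kappa\triangleq\frac{\mathbb E\{\eta'^3\}}{\mathbb E\{\eta'^2\}}-\lambda^2 .$$

We first check that $\kappa\ge c$. At $(v,\delta)=(v_c,\delta_c)$ we have $\lambda=1$ and $\mathbb E\{\eta'\}=M(v_c)/v_c\le\delta_c=\mathbb E\{\eta'^2\}$. Therefore

$$\mathbb E\{\eta'^3\}-\mathbb E\{\eta'^2\}\ge\mathbb E\{\eta'(\eta'-1)^2\}>0 .$$

The last inequality is strict because, on a subset whose prior is not a point mass, $\eta'$ is positive and has mean less than one. The claim follows by continuity.

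Next, condition on $h$ and put $\hat h=h/\|h\|_2$. The bits depend only on $G\hat h$, so

$$g_0=\ell^{-1/2}\|G\hat h\|_1\,\hat h+(I-\hat h\hat h^*)Z,$$

with $Z$ standard Gaussian and independent of the labels and $(x,A,w)$. By (12) and the law of large numbers, $g_0$ is within $o(\sqrt N)$ of $Z+h$ in probability. Steps 3 and 4 are Lipschitz in $g_0$. We may therefore analyze the program in which $g_0=Z+h$.

**Lemma 1.** *Suppose that $1/2\le\lambda^J\le2$. Then $u_J$ is usable, and $u_J=\phi Z_J+\bar u$, where $\|\phi Z_J\|^2=\delta$ and $\bar u$ is produced without using $Z$. Moreover,*

$$\|h\|^2=a^2J\delta v\kappa,\qquad \langle\bar u,e\rangle=a\delta v\kappa\sum_{j=0}^{J-1}\lambda^j,\qquad \|\bar u\|\le CaJ^{3/2}. \tag{14}$$

*Proof.* Let $\mathcal Y$ be generated by $s,Y^0,\dots,Y^{t_0}$, and call $u$ *centered* if $\mathbb E\{u\mid\mathcal Y\}=0$. By (6), $e$ is centered. For centered $u$, put

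$$\bar Lu\triangleq Lu-\beta(u)z,\qquad \Gamma u\triangleq R\bar Lu.$$

For $t\le t_0$ we have $\langle Lu,z^t\rangle=\langle u,x-\tilde x^t\rangle=\langle u,e\rangle$ and $\langle z,z^t\rangle=\delta v$. Thus $\bar Lu=PLu$ is orthogonal to all these $z^t$, and $\Gamma u$ is a zero-mean Gaussian independent of $(x,\mathcal Y)$. For any power $f$ of $\phi$, it follows that

$$\beta(f\,\Gamma u)=0,\qquad \langle\phi\Gamma u,\phi\Gamma u'\rangle=\langle u,u'\rangle-\delta v\,\beta(u)\beta(u'). \tag{15}$$

From (4),

$$\beta(\phi e)=-\lambda,\qquad \beta(\phi^2e)=\kappa+\lambda^2. \tag{16}$$

The rules (2) give

$$\begin{aligned}
QA^*\bar Lu&=\Gamma u+u-\beta(u)e,\\
PA(fe)&=\bar L(fe),\qquad PA(fZ)=\bar L(fZ),\\
PA(f\,\Gamma u)&=\bar L(f\,\Gamma u)+\delta^{-1}\mathbb E\{f\}\,\bar Lu .
\end{aligned} \tag{17}$$

For the first line, $A^*\bar Lu=\Gamma u+u-\beta(u)(e+\hat x-\tilde x)$, and $Q$ fixes centered vectors. In the other lines, the derivative with respect to $Rz$ contributes a multiple of $z$, which $P$ removes.

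Applying (17) inductively to (11) gives $q'_i=\bar Lp_i$ and $p_{i+1}=\phi\Gamma p_i$. Each $p_i$ with $i\ge1$ is orthogonal to $p_0$ and has $\beta(p_i)=0$. By (15) and (16), the $p_i$ are mutually orthogonal, with $\|p_i\|^2=\delta v\kappa$ for $i\ge1$. This proves the first part of (14).

Now let $\rho_j\triangleq a\sum_{i=0}^{J-j-1}p_i$, so that $\rho_J=0$. We claim that

$$q_j=\bar L(u_j+\rho_j),\qquad 0\le j\le J. \tag{18}$$

The key identity is the last line of (17) with $f=\phi^2$:

$$PA(\phi p_i)=\bar L(\phi p_i)+\bar Lp_{i-1},\qquad i\ge1. \tag{19}$$

Since $u_0=\phi Z+\phi h$, it proves (18) for $j=0$. If (18) holds for some $j<J$, the first line of (17) gives the centered vector

$$u_{j+1}=\phi\Gamma(u_j+\rho_j)-\beta(u_j+\rho_j)\,\phi e+\phi\rho_j . \tag{20}$$

Then (17) and (19) give $PAu_{j+1}=\bar Lu_{j+1}+bq_j+\bar L\rho_{j+1}$, which is (18) for $j+1$. At $j=J$ we obtain $Lu_J=q_J+\beta(u_J)z$. Hence $u_J$ is usable.

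Put $Z_0=Z$ and $Z_{j+1}=\Gamma(\phi Z_j)$. By (15), $\beta(\phi Z_j)=0$ and $\|\phi Z_j\|^2=\delta$. Thus $u_j=\phi Z_j+\bar u_j$, where $\bar u_j$ obeys (20) starting from $\bar u_0=\phi h$. Set $\bar u=\bar u_J$. Applying $\beta$ to (20) and using (16) gives $\beta(\bar u_0)=0$ and

$$\beta(\bar u_{j+1})=\lambda\big(\beta(\bar u_j)-a\lambda\big)+a(\kappa+\lambda^2)=\lambda\beta(\bar u_j)+a\kappa,\qquad j<J.$$

This proves the second part of (14), and shows that $|\beta(\bar u_j+\rho_j)|\le CaJ$.

Finally, the first two terms of (20) are orthogonal, $\phi\Gamma$ is a contraction by (15), and $\|\rho_j\|,\|\bar u_0\|\le Ca\sqrt J$. Therefore

$$\|\bar u_{j+1}\|\le\sqrt{\|\bar u_j\|^2+(CaJ)^2}+Ca\sqrt J .$$

Induction gives $\|\bar u_j\|\le CaJ\sqrt j+C(j+1)a\sqrt J$, which proves the last part. ∎

The term $\phi Z_J$ will dominate the norm of $u_J$. The next lemma shows that it never becomes correlated with the later estimates.

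**Lemma 2.** *In Step 4, $\langle\phi Z_J,x-\hat x^t\rangle=0$ for all $t\ge t_0$.*

*Proof.* Call a vector $Z$-free if it is produced without using $Z$. The variable $Z_0$ is independent of all $Z$-free variables. If the same holds for $Z_j$, then $\phi Z_j$ is orthogonal to every $Z$-free vector. By (3), $Z_{j+1}=RL(\phi Z_j)$ is then uncorrelated with $Rq$ for every $Z$-free $q$, so it too is independent of all $Z$-free variables. Also $\langle Z_0,Z_{k+1}\rangle=0$ and $\langle Z_{j+1},Z_{k+1}\rangle=\langle Z_j,Z_k\rangle$. Hence $Z_0,\dots,Z_J$ are independent, and $\phi Z_j\perp u_J$ for $j<J$.

We show by induction on $t$ that $Z_0,\dots,Z_J$ are uncorrelated with $Rz^t$. This is automatic for $Z_0$. Suppose it holds at all times $r<t$. Joint Gaussianity then makes $\phi Z_j$ orthogonal to $x$ and to every $\hat x^r$ with $r<t$. For $j<J$ it is also orthogonal to $u_J$, so

$$\langle Z_{j+1},Rz^t\rangle=\delta^{-1}\langle\phi Z_j,x-\tilde x^t\rangle=0 .$$

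Consequently $Z_J$ is independent of $(s,x,Y,Y^t)$, which proves the lemma. ∎

### C. Passing the Bottleneck

Take $J=\lfloor\theta/\sqrt\Delta\rfloor$ and $a=K\sqrt\Delta/J$, with constants $\theta$ and $K$ to be chosen in that order. For small $\theta$, the hypothesis of Lemma 1 holds.

While $v_t\in I$, (6) gives $\|\hat x^t-\hat x\|^2\le C\sqrt\Delta$. By Lemmas 1 and 2,

$$\langle u_J,x-\hat x^t\rangle=\langle\bar u,e\rangle-\langle\bar u,\hat x^t-\hat x\rangle\ge aJ\big(c-C\sqrt\theta\big).$$

Fix $\theta$ so that the last factor is at least $c/2$. Since $\|\bar u\|^2\le CK^2\sqrt\Delta$, we have $\|u_J\|^2\le2\delta$ for small $\Delta$. Now (8) and (10) give

$$\delta(v_{t+1}-v_t)\le C\Delta-cK^2\Delta\le-\Delta$$

for a large enough constant $K$. On $[v_\circ,v_0]\setminus I$, the same decrease follows from $D\le-\Delta$. Thus $v_t<v_\circ$ after finitely many steps. By (14), $\|h\|^2\le CK^2\Delta/J\le C\Delta^{3/2}$. We have proved the following.

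**Theorem 1.** *In the model of Section I, suppose that the transition is simple. There are $C,\Delta_0>0$ such that, for $\delta=\delta_c-\Delta$ with $0<\Delta<\Delta_0$, the algorithm reaches an MSE below $m_\circ$ with probability tending to one. It requests at most $C\Delta^{3/2}N$ one-bit measurements, all selected at once in polynomial time. Given the bits, decoding uses a number of products with $A$ and $A^*$ that does not depend on $N$.*

Running times count arithmetic operations and evaluations of scalar functions.

For comparison, one can take $h=ax$ in Step 2 and omit Step 3. Then $g_0=Z+ax$ is usable, and $\langle g_0,x-\hat x^t\rangle=aM(v_t)$. By (8), the choice $a^2=C\Delta$ passes the bottleneck. So $O(\Delta N)$ bits that do not depend on $(A,w)$ also suffice.

### D. Reconstruction without Side Information

Set aside $\lfloor\Delta N\rfloor$ rows of (1), and rescale the others to the normalization of Section I. This changes $\delta$ and $\sigma^2$ by $O(\Delta)$ and adds $\Delta v$ to $D(v)$. The inequalities in (10) persist, and with them the preceding proof. By continuity, we may also use a slightly smaller target $m'<m_\circ$ that does not depend on $\Delta$.

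Run Steps 3 and 4 for each of the $2^\ell$ bit strings. With probability tending to one, some candidate has MSE below $m'$. Output the candidate with the smallest residual on the reserved rows.

Conditionally on $x$ and the candidates, the squared residual of a candidate $x'$ is $\sigma^2+\|x-x'\|_2^2/n$ times a chi-square variable with $\lfloor\Delta N\rfloor$ degrees of freedom. A relative deviation of size $\zeta<1$ has probability at most $2e^{-c\zeta^2\Delta N}$. Since $\ell\le C\Delta^{3/2}N$, a union bound shows that all the residuals are within a factor $1\pm C\Delta^{1/4}$ of their means. The MSE $m$ of the output therefore satisfies

$$\delta\sigma^2+m\le(1+C\Delta^{1/4})(\delta\sigma^2+m'). \tag{21}$$

For small $\Delta$, this gives $m<m_\circ$.

**Theorem 2.** *Under the assumptions of Theorem 1, with $C$ and $\Delta_0$ adjusted, a randomized algorithm with no side information reaches an MSE below $m_\circ$ with probability tending to one. It uses time $\exp(C\Delta^{3/2}N)$ and polynomial memory.*

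### E. The Case of Noiseless Observations

For $\sigma=0$, the threshold for vanishing MSE is $\delta_c=\sup_{v>0}M(v)/v$. The posterior mean is at least as accurate as soft thresholding, so $\delta_c$ is at most the threshold $\sum_s\xi_sM^\pm(\epsilon_s)$ of [1], where $M^\pm$ is the minimax soft-thresholding risk. The region treated here therefore lies beyond that curve as well.

**Corollary 1.** *Let $\sigma=0$. Suppose that $\delta_c=\sup_{v>0}M(v)/v$ exceeds $\epsilon$ and is attained at a single point, where $M''\ne0$. Then Theorems 1 and 2 hold with exact recovery of $x$, after one additional linear program.*

*Proof.* Hard thresholding at $\tau\sqrt v$, with $v\to0$ and then $\tau\to\infty$, shows that $\limsup_{v\to0}M(v)/v\le\epsilon$. Fix $v_\circ<v_c$. For small $\Delta$, we then have $\sup_{v\le v_\circ}M(v)/v<\delta_c-2\Delta$, so $v_t$ decays geometrically once it is below $v_\circ$. Any fixed positive MSE $m$ can thus be reached with the same number of bits. By (21), this is also true in Theorem 2.

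Given such an estimate $x'$, let $F=\{i:|x'_i|>\tau\}$. This set differs from the support of $x$ in at most

$$\#\{i:0<|x_i|\le2\tau\}+mN/\tau^2$$

places. Choosing $\tau$ and then $m$ small makes this at most $\zeta N$, for any prescribed $\zeta>0$. Now minimize $\sum_{i\notin F}|u_i|$ subject to $Au=y$.

For a fixed such $F$, the submatrix $A_F$ is injective, and projecting off its range leaves a Gaussian matrix with at least $(\delta-\epsilon)N/2$ rows. Basis pursuit with that matrix recovers all $\zeta_0N$-sparse vectors except with probability $e^{-c_0N}$, where $\zeta_0,c_0>0$ depend only on $\delta-\epsilon$ [21]. For small $\zeta<\zeta_0$, there are at most $e^{c_0N/2}$ possible sets $F$. A union bound completes the proof. ∎

## IV. Converse

### A. Matrix-Vector Decoders

A *matrix-vector decoder* knows $y$, the labels, the priors, an independent random seed, and $\ell$ bits $W$. It may evaluate $Au$ or $A^*q$ at $T\ge1$ adaptively chosen vectors. Its other computations are unrestricted.

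One exact real number can encode an entire discrete signal, so some limit on precision is needed. We take the noise level to be $\sigma_N>0$, where

$$\sigma_N\to\sigma,\qquad T\log(N/\sigma_N)=o(N). \tag{22}$$

The decoder of Theorem 1 belongs to this class, with $G$ as its seed. Its guarantee survives the replacement of $\sigma$ by $\sigma_N$, because it consists of Lipschitz maps and multiplications by bounded continuous functions.

All bounds below are uniform over decoders, so we fix the seed.

### B. Reduction to Denoising

In this subsection, $W$ is constant or a function of $x$ and the labels. By adding queries and orthogonalizing, we can arrange the decoder in at most $T+2$ rounds, with orthonormal right queries $u_j$ and orthonormal left queries $q_j$.

- In round $0$ it sees $a_0=y$ and queries $q_0=a_0/\|a_0\|_2$.
- In a later round it may query some $u_j$. Let $a_j$ be the part of $Au_j$ orthogonal to the earlier left queries. It then queries $q_j=a_j/\|a_j\|_2$.
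- Alternatively, a later round consists of a left query $q_j$ alone.

We may also assume that the output lies in the span of the right queries. Let $U_j$ be this span after round $j$, and let $\Pi_j$ be the projector onto $U_j^\perp$.

Absorb the noise into an extra Gaussian column, so that $y=\bar A\bar x$ with $\bar x=(x,\sigma_N\sqrt n)$. Let $r_j$ be the part of $\bar x$ orthogonal to $U_j$, and define

$$\gamma_j\triangleq\frac n{\|r_j\|_2^2},\qquad \omega_j\triangleq\frac{\|r_j\|_2}{\|r_{j-1}\|_2},\qquad \psi_j\triangleq\frac{\|a_j\|_2^2}{\omega_j^2},$$

with $\gamma_{-1}=0$ and $\omega_0=\|\bar x\|_2$. Put $\psi_j=1$ in rounds without $a_j$.

Condition on $x$, the labels, and the past. The matrix $\bar A$ is known on the span of $\bar x$ and the right queries, and it maps this span into the span of the left queries. Between the two orthogonal complements, it is still an i.i.d. Gaussian matrix. This has two consequences.

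First, $a_j$ is an isotropic Gaussian of variance $\omega_j^2/n$ on the complement of the earlier left queries. So $n\psi_j$ is chi-square with at most $n$ degrees of freedom, and

$$\Pr\{\max_j\psi_j>1+\zeta\}\le(T+2)e^{-c\zeta^2N},\qquad 0<\zeta\le1. \tag{23}$$

Second, given $a_j$ as well, $\sqrt n\,\Pi_jA^*q_j$ is Gaussian with mean $\alpha_j\Pi_jx$ and covariance $\Pi_j-\Pi_jxx^*\Pi_j/\|r_j\|_2^2$, where $\alpha_j=\sqrt n\,q_j^*\bar Ar_j/\|r_j\|_2^2$. The scalar $q_j^*\bar Ar_j$ equals $\|y\|_2$ in round $0$, equals $-(x^*u_j)\|a_j\|_2$ after a right query, and vanishes otherwise. In every case,

$$\alpha_j^2=\psi_j(\gamma_j-\gamma_{j-1}). \tag{24}$$

For the analysis only, use independent standard Gaussian vectors $\Xi_j$ to complete these answers to

$$H_j\triangleq\sqrt n\,\Pi_jA^*q_j+(I-\Pi_j)(\alpha_jx+\Xi_j).$$

Conditionally, $H_j\sim\mathcal N(\alpha_jx,\Sigma_j)$, with $\Sigma_j\preceq I$ and $\det\Sigma_j=\sigma_N^2\gamma_j$. The variables $(a_j,H_j)$ determine all answers received by the decoder.

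Round each $\alpha_j$ toward zero to a multiple $\hat\alpha_j$ of $N^{-2}$, and each $\omega_j$ up to a power $\hat\omega_j$ of $1+1/N$. For a *deterministic* sequence $(\hat\alpha,\hat\omega)$, define a *reference model* in which the $H_j\sim\mathcal N(\hat\alpha_jx,(1+1/N)I)$ are independent given $x$, and $a_j$ is generated from independent noise with variance $\hat\omega_j^2/n$. In that model, the decoder is simply denoising Gaussian observations of $x$.

**Lemma 3.** *Let $E$ be an event determined by $x$, the labels, the variables $(a_j,H_j)$, and the rounded sequence. Suppose that $\|x\|_2^2\le CN$ and $\max_j\psi_j\le2$ on $E$. Then $\Pr\{E\}$ is at most $e^{o(N)}$ times the largest probability of $E$ in a reference model.*

*Proof.* On $E$, the quantities $|\alpha_j|$, $\omega_j^{\pm1}$, and $1/\det\Sigma_j$ are polynomially bounded in $N/\sigma_N$. By (22), the rounded sequence takes $e^{o(N)}$ values. Fix one of them.

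Where that value occurs, the conditional density of $a_j$ is at most $(1+1/N)^n$ times its reference density. The conditional density of $H_j$ is at most

$$(\det\Sigma_j)^{-1/2}(1+1/N)^{N/2}\exp\big(\tfrac N2(\alpha_j-\hat\alpha_j)^2\|x\|_2^2\big)\le C/\sigma_N$$

times its reference density. Multiply over the rounds and sum over the rounded sequences. ∎

### C. Large Deviations for Denoising

Write $m(\gamma)\triangleq M(1/\gamma)$, $\gamma_c\triangleq1/v_c$, and $\mathcal E(x')\triangleq\|x-x'\|_2^2/N$. Consider Gaussian observations of $x$ with total precision $\gamma_a$, followed by further ones that raise the total to $\gamma_b$. Both precisions lie in $[\gamma_c/2,2\gamma_c]$. Let $\hat x_a$ and $\hat x_b$ be the two posterior means.

**Lemma 4.** *Let $\gamma_b-\gamma_a\le d$ and $0<\zeta<1$. Let $x'$ be any function of the observations, the labels, and independent randomness. Then*

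$$\Pr\{\mathcal E(\hat x_a)\le m(\gamma_a)-\zeta\}\le e^{-c\zeta^2N}, \tag{25}$$

$$\Pr\{\mathcal E(\hat x_a)-\mathcal E(\hat x_b)\ge m(\gamma_a)-m(\gamma_b)+\zeta\}\le e^{-cN\min(\ze^2/d,\ \zeta/\sqrt d)}, \tag{26}$$

$$\Pr\{\mathcal E(x')\le\mathcal E(\hat x_b)-\zeta\}\le e^{-c\zeta N}. \tag{27}$$

*Proof.* Let $B$ bound the posterior variance over this range of precisions. Exponentially tilting a posterior amounts to shifting the observation. Hence each coordinate of $x-\hat x_a$ or $x-\hat x_b$ is conditionally sub-Gaussian with variance proxy $B$. Bernstein's inequality gives (25).

As the precision grows, the posterior mean is a Brownian martingale whose diffusion coefficient is the posterior variance. Each coordinate of $\hat x_b-\hat x_a$ is therefore sub-Gaussian with proxy $B^2d$. The i.i.d. summands

$$(x_i-\hat x_{a,i})^2-(x_i-\hat x_{b,i})^2=(\hat x_{b,i}-\hat x_{a,i})(2x_i-\hat x_{a,i}-\hat x_{b,i})$$

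thus have sub-exponential norm at most $C\sqrt d$. Bernstein's inequality gives (26).

For (27), put $u=x'-\hat x_b$. Given the observations and labels, the coordinates of $x$ are independent, so

$$\mathbb E\exp\Big(\frac{2u^*(x-\hat x_b)-\|u\|_2^2}{2B}\Big)\le1.$$

The numerator equals $N(\mathcal E(\hat x_b)-\mathcal E(x'))$. Apply Markov's inequality. ∎

### D. The Number of Bits Required

The essential point is the factor $1/d$ in (26). The approach to the bottleneck can be shared by all values of $W$, which leaves only a precision interval of length $O(\sqrt\Delta)$ in which the bits can select a favorable fluctuation.

**Theorem 3.** *In the model of Section I, suppose that the transition is simple and that (22) holds. There are $c,\Delta_0>0$ such that, for $\delta=\delta_c-\Delta$ with $0<\Delta<\Delta_0$, every matrix-vector decoder has MSE at least*

$$\delta(v_c-\sigma^2)-o(1)>m_\circ$$

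*with probability tending to one, in each of the following cases:*

*(a) $\ell\le c\Delta N$, and $W$ is a function of $x$, the labels, and the seed;*

*(b) $\ell\le c\Delta^{3/2}N$, and $W$ is any function of $x$, $A$, $w$, the labels, and the seed.*

*Proof.* Say that the decoder *crosses* if some $\gamma_j>\gamma_c$. If it does not cross, its squared error is at least $n(v_c-\sigma_N^2)$. Also, $m_\circ<\delta_c(v_\circ-\sigma^2)<\delta(v_c-\sigma^2)$ for small $\Delta$. It therefore suffices to show that crossing has vanishing probability. We work on the event $\|x\|_2^2\le CN$.

Let $j^*$ be the first crossing round. The space $U_{j^*}$ is determined by $W$ and the earlier rounds. Project $x$ onto it and round the coordinates in the query basis to integers. The resulting vector $x'$ satisfies

$$\mathcal E(x')\le m(\gamma_c)-\Delta(v_c-\sigma^2)+o(1).$$

There are $e^{o(N)}$ choices of $j^*$ and these integers, so we may fix them when applying Lemma 3. Put $\zeta=\theta\Delta$, with $\theta$ a small constant. Since $m$ is locally Lipschitz,

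$$\mathcal E(x')\le m(\gamma_b)-3\zeta\qquad\text{for }\gamma_b=\gamma_c+C\zeta. \tag{28}$$

The constants $C$ used for $\gamma_b$ below do not depend on $\theta$.

*(a)* By (23), we may assume that $\max_j\psi_j\le1+\zeta$. By (24), the rounds before $j^*$ then have total reference precision at most $\gamma_b=(1+\zeta)\gamma_c$. Add an independent observation to make it exactly $\gamma_b$.

In the reference model, (28) requires either $\mathcal E(\hat x_b)\le m(\gamma_b)-\zeta$ or $\mathcal E(x')\le\mathcal E(\hat x_b)-\zeta$. Only the second event involves $W$. By (25), (27), and Lemma 3, the probability of crossing is at most

$$o(1)+e^{o(N)}\big(e^{-c\zeta^2N}+2^\ell e^{-c\zeta N}\big).$$

This proves (a).

*(b)* Let the decoder begin by running ordinary AMP to time $t_0$, querying every estimate. This takes a bounded number of rounds $0,\dots,j_0$, which do not depend on $W$. Put $\gamma_a=\sum_{j\le j_0}\hat\alpha_j^2/(1+1/N)$, and let $\hat x_a$ be the reference posterior mean given $H_0,\dots,H_{j_0}$. Let $\mathcal G$ be the event that $\|x\|_2^2\le CN$ and

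$$\gamma_c-C\sqrt\Delta\le\gamma_{j_0}\le\gamma_c,\qquad |\gamma_a-\gamma_{j_0}|\le\zeta,\qquad \mathcal E(\hat x_a)>m(\gamma_a)-\zeta .$$

Then $\Pr\{\mathcal G\}\to1$. The first condition follows from SE and part (a). The second follows from (24), because $\psi_j\to1$ in these rounds. The third follows from Lemma 3 and (25). The event $\mathcal G$ is the same for every value of $W$.

Now replace $W$ by a fixed string. By (23), $\max_j\psi_j\le1+\theta\sqrt\Delta$ except with probability $e^{-c\Delta N}$. On this event and $\mathcal G$, the total reference precision before round $j^*$ is at most

$$\gamma_a+(1+\theta\sqrt\Delta)(\gamma_c-\gamma_{j_0})\le\gamma_c+C\zeta=\gamma_b .$$

Again complete it to $\gamma_b$, and note that $\gamma_b-\gamma_a\le C\sqrt\Delta$.

The last condition in $\mathcal G$, together with (28), forces the event in (26) or the event in (27). With $\zeta=\theta\Delta$ and $d=C\sqrt\Delta$, their probabilities are at most $e^{-c\Delta^{3/2}N}$ and $e^{-c\Delta N}$. Lemma 3 therefore gives, for each fixed string,

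$$\Pr\{\mathcal G\text{ and crossing}\}\le e^{-c\Delta^{3/2}N+o(N)} .$$

However $W$ is produced, the actual decoder crosses only if one of these $2^\ell$ fixed decoders does. A union bound proves (b). ∎

Part (b) also applies to restarts. Taking $W$ to be the index of a successful run shows that, under (22), any randomized matrix-vector algorithm needs $\exp(\Omega(\Delta^{3/2}N))$ independent runs to reach the target.

## V. Conclusion

We determined, up to constant factors, the side information that a matrix-vector decoder satisfying (22) needs at a small distance $\Delta$ beyond a simple AMP transition. Information about the signal alone costs $\Theta(\Delta N)$ bits. Information adapted to the matrix and the observations costs $\Theta(\Delta^{3/2}N)$ bits, and one round of sign measurements attains this order. Enumerating the signs gives reconstruction without side information in time $\exp(O(\Delta^{3/2}N))$.

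The free-energy barrier that traps AMP in the replica description [4] has height $\frac N2\int_I\max(D(v),0)\,v^{-2}\,dv$, which is also $\Theta(\Delta^{3/2}N)$. Our results give the order of this barrier an operational meaning. They do not identify the leading constant or cover gaps $\Delta$ that shrink with $N$, and Theorem 3 is not a running-time lower bound for algorithms with unrestricted access to $A$.
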